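# DEGREE THRESHOLDS OF THE EDGE-BASED SEMIDEFINITE RELAXATION FOR SENSOR NETWORK LOCALIZATION WITH RANDOMLY SAMPLED DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge-based semidefinite programming (ESDP) relaxation of Wang, Zheng, Ye, and Boyd performs well in simulations with few anchors and a few randomly selected distances per node. We determine, up to a constant factor, how many such distances it needs. Consider $n$ equidistributed nodes in a cube of fixed dimension $d\ge2$, including $m$ well-spread anchors. Each distance within a fixed radio range is measured independently with probability $k/n$. Put $L=1+\log(n/m)$. For exact data and $k\ge CL^{(3d-1)/2}$, with high probability ESDP locates all but $n\exp(-ck)$ sensors exactly. For $k\le cL^{(3d-1)/2}$, it locates fewer than $m$. In the plane, three anchors therefore require $\Theta(n\log^{5/2}n)$ distances. Any fixed fraction of anchors allows a program of linear size to locate 99% of the sensors. Above the threshold, the error at most nodes is at most proportional to the noise. Approximate localization has a lower threshold, of order $L^d$.

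**Key words.** sensor network localization, semidefinite programming, edge-based relaxation, exact recovery, random graph

**AMS subject classifications.** 90C22, 05C80, 52C25

## 1. Introduction

In sensor network localization one is given the positions of a few nodes, called anchors, and the distances between some pairs of nodes. The task is to find the positions of the other nodes, called sensors. The semidefinite programming (SDP) relaxation of Biswas and Ye [1] uses one matrix cone whose order grows with the network. Wang, Zheng, Ye, and Boyd [12] replaced it by one cone of order $d+2$ for each measured pair of sensors. They kept the resulting ESDP model small by retaining at most seven randomly chosen edges at each node. They reported accuracy comparable to that of the full SDP, and they put a theoretical explanation of this behavior first among their open problems.

Much is known about the full SDP. So and Ye [9] characterized the networks on which it is exact. Guarantees for random geometric graphs were given in [8] and, for a related SDP, in [6]. Tasissa and Lai [10] proved that trace minimization recovers an incoherent configuration of fixed dimension from $O(n\log^2n)$ random distances.

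The published theory of ESDP is of a different kind. A zero individual trace in a relative interior solution is sufficient [12] and necessary [7] for a sensor to be located. The model is stronger than the second-order cone relaxation of [11] and weaker than a sparse sum-of-squares relaxation; see [12, 4]. These results do not say whether any sensor of a sparse random network will be located. There is reason for doubt, since such a network looks locally like a tree, most sensors have no anchor among their neighbors, and each cone involves only two sensors.

We answer this question for the following model, made precise in section 2. The dimension and the radio range are fixed, the $n$ nodes are equidistributed, and the $m$ anchors are well spread. Each pair within range is measured exactly, independently with probability $k/n$, so that the mean degree is of order $k$. Put
$$L=1+\log(n/m),\qquad \beta=(3d-1)/2 .$$

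1. If $k\ge CL^\beta$, then with high probability ESDP locates all but $n\exp(-ck)$ sensors exactly (Corollary 3.6). With a larger exceptional set, the recovery is stable under noise and under deletion of a small set of nodes (Theorem 3.5).
2. If $k\le cL^\beta$, then with high probability ESDP determines the positions of fewer than $m$ sensors (Theorem 4.3).
3. Any fixed accuracy is reached at most sensors once $k$ is a large multiple of $L^d$ (Theorem 3.7). If $k\le cL^d$ and $m=o(n)$, then with high probability ESDP has a solution that puts almost all sensors at one point (Theorem 4.4).

The exponent $\beta$ has a simple origin. Information from the anchors must double about $L$ times to reach a constant fraction of the network. The ESDP inequalities survive along a path if its length and the sum of its *squared* turning angles are small, provided that each turn is made toward a favorable side. This allows steps of length $1/L$ and turns of angle $L^{-1/2}$. The region available for one step then has volume $L^{-d}L^{-(d-1)/2}=L^{-\beta}$.

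Without the restriction on angles one obtains $L^{-d}$. That scale, and the use of many short steps, appear in the work of Frieze and Pegden [3] on shortest paths in randomly embedded random graphs. Item 3 is a counterpart of their result. Items 1 and 2 show that exactness needs more than nearly shortest paths.

Throughout, $Q=[0,1]^d$ with $d\ge 2$, and $\|\cdot\|$ is the Euclidean norm. For a matrix $Z$, $Z_{(i_1,\dots,i_s)}$ denotes a principal submatrix. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, where $m$ and $k$ may depend on $n$. Positive constants $c,C$ may depend on the fixed data of the model, but not on $n$, $m$, or $k$.

## 2. The ESDP model of a sampled network

The nodes have distinct true positions $p_1,\dots,p_n\in Q$, and $d_{ij}=\|p_i-p_j\|$. Fix a radio range $r>0$. Let $G^*$ contain each pair of nodes independently with probability $q=k/n$. The measurement graph $G$ consists of the edges of $G^*$ of length at most $r$. The positions and the anchor set are chosen before $G^*$ is drawn. We use two assumptions.

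**(A1)** For a fixed $\kappa>0$, the number of nodes in any convex set $V\subset Q$ differs from $n\operatorname{vol}(V)$ by at most $n^{1-\kappa}$.

**(A2)** There are fixed compact sets $U_0,\dots,U_d\subset(0,1)^d$, not all met by any one hyperplane, each of which contains at least $\gamma m$ anchors. Here $\gamma>0$ is fixed.

Independent uniform points satisfy (A1) w.h.p. with $\kappa=1/(3d)$. Indeed, take a grid of mesh about $n^{-1/(2d)}$. By Chernoff's bound, all cell counts have relative error at most $n^{-1/5}$, and the boundary of a convex set meets a fraction $O(n^{-1/(2d)})$ of the cells. Assumption (A2) holds for $d+1$ fixed affinely independent interior anchors. It also holds w.h.p. for $m\to\infty$ uniform anchors.

With $Z=\begin{pmatrix}I&X\\X^T&Y\end{pmatrix}$ and $x_i$ the column of $X$ for sensor $i$, the ESDP model is
$$
\begin{array}{ll}
Y_{ii}-2Y_{ij}+Y_{jj}=d_{ij}^2,\quad Z_{(1,\dots,d,i,j)}\succeq0&\text{for sensor–sensor edges }ij,\\[2pt]
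Y_{ii}-2p_a\cdot x_i+\|p_a\|^2=d_{ia}^2&\text{for sensor–anchor edges }ia,\\[2pt]
Y_{ii}\ge\|x_i\|^2&\text{for all sensors }i.
\end{array}\tag{2.1}
$$
The last line is redundant for a sensor adjacent to another sensor. Let $z_i=(Y_{ii}-\|x_i\|^2)^{1/2}$, so that $z_i^2$ is the individual trace. For an anchor put $x_a=p_a$ and $z_a=0$. Define
$$v_i=2(p_i-x_i),\qquad h_i=(\|x_i-p_i\|^2+z_i^2)^{1/2},\qquad \operatorname{err}_i=\|v_i\|+h_i^2,$$
and let $s_{ij}=(p_i-p_j)\cdot(v_i-v_j)$.

**DEFINITION 2.1.** *A node is* located *if $\operatorname{err}_i=0$ in every solution of (2.1). Given $\sigma\ge0$ and a set $D$ of nodes, remove the edges meeting $D$ and change each remaining $d_{ij}^2$ in (2.1) by at most $\sigma_{ij}=\sigma(d_{ij}^2+1/k)$. A solution of any system obtained in this way is a* $\sigma$-solution outside $D$.

**PROPOSITION 2.2.** *Vectors $x_i$ and numbers $z_i\ge0$, with the prescribed values at the anchors, come from a solution of (2.1) if and only if every edge satisfies*
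$$(z_i-z_j)^2\le d_{ij}^2-\|x_i-x_j\|^2\le(z_i+z_j)^2.\tag{2.2}$$
*A $\sigma$-solution outside $D$ satisfies, on every edge that avoids $D$,*
$$(h_i-h_j)^2-\sigma_{ij}\le s_{ij}\le(h_i+h_j)^2+\sigma_{ij}.\tag{2.3}$$

*Proof.* By the Schur complement, the cone constraint says that $|Y_{ij}-x_i\cdot x_j|\le z_iz_j$. The distance constraint says that
$$d_{ij}^2-\|x_i-x_j\|^2=z_i^2+z_j^2-2(Y_{ij}-x_i\cdot x_j).$$
Eliminating $Y_{ij}$ gives (2.2). On an anchor edge, (2.2) is the equation in (2.1).

Now let $\hat d_{ij}^2$ be the changed value. By (2.2) for the changed system, there are $y,y'\in\mathbb R^2$ of norms $z_i,z_j$ with $\|y-y'\|^2=\hat d_{ij}^2-\|x_i-x_j\|^2$. The vectors $u=(x_i-p_i,y)$ and $u'=(x_j-p_j,y')$ have norms $h_i,h_j$, and $\hat d_{ij}^2=d_{ij}^2-s_{ij}+\|u-u'\|^2$. The triangle inequality gives (2.3). ∎

System (2.3) is preserved when $v$, $h^2$, and $\sigma$ are multiplied by the same positive number. This homogeneity will turn an approximate statement into an exact one. For $\sigma=0$, the system includes the infinitesimal cable inequality $s_{ij}\ge0$ of tensegrity theory; see [2].

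## 3. Theoretical analyses above the thresholds

Let $b\in\{0,1/2\}$ and $\alpha=d+b(d-1)$, so that $\alpha$ is $d$ or $\beta$. In this section we write
$$k=KJ^\alpha,\qquad \tau=n\exp(-J),\qquad t=\lceil\tau/J\rceil,\qquad J_0\le J\le2\log n.\tag{3.1}$$
The constant $K$ is chosen large after the small parameters below have been fixed. Then $J_0$ is chosen large, and finally $n\to\infty$.

We have $J^2t\ge\max(J^2,\tau)\to\infty$. The bound $\sum_{i\le x}\binom ni\le(\mathrm en/x)^x$ shows that there are at most $\exp(4J^2t)$ sets of at most $4\tau$ nodes, and at most $\exp(2Jt)$ sets of $t$ nodes.

### 3.1. Propagation along paths

Fix $0<\lambda\le\varepsilon<\min(1,r)$ and a unit vector $e_0$. Consider a path $i_0,\dots,i_T$ in $G$ whose steps have lengths $\ell_1,\dots,\ell_T$ and unit directions $e_1,\dots,e_T$. Call it *short* if $\sum_g\ell_g\le\lambda$ and $\ell_g^2\ge1/k$ for all $g$. Given vectors $w_i$ at the nodes, call it *guided* if
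$$\sum_{g=0}^{T-1}w_{i_g}\cdot(e_{g+1}-e_g)\ge-\frac{\varepsilon^2}{2}\max_g\|w_{i_g}\|.$$
The vectors $w_i$ will depend on a solution of (2.1), and hence on $G$. The following lemma must therefore hold for all of them at once.

**LEMMA 3.1.** *Assume (A1) and (3.1). There is $\eta=\eta(d,\varepsilon,\lambda)>0$ such that the following holds w.h.p. Let $D$ be any set of at most $3\tau$ nodes. Let $S_0$ be any set of $t$ nodes outside $D$ at distance at least $\lambda$ from $\partial Q$. Then at least $\eta n$ nodes are ends of short paths that start in $S_0$ and avoid $D$. If $b=1/2$, then for every choice of $(w_i)$ the same is true of paths that are both short and guided.*

*Proof.* For each unit vector $e$, fix an orthonormal basis of $e^\perp$ and number its $2^{d-1}$ closed orthants. For an orthant $O$ and $\theta\le1$, consider the region
$$\{p+a(e+\xi):\ \delta/2\le a\le\delta,\ \xi\in O,\ \|\xi\|\le\theta\}.\tag{3.2}$$
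It is convex and has volume $c_d\delta^d\theta^{d-1}$. Its points lie at distance between $\delta/2$ and $2\delta$ from $p$.

We grow disjoint generations $S_0,\dots,S_T$ of sizes $n_0,\dots,n_T$. Put $n_0=t$ and $n_1=\lceil J^2\rceil t$, so that $3\tau\le n_1<n/k$. Double the size at each stage until $n/k\le n_{T-1}<2n/k$, and put $n_T=\lceil\eta n\rceil$. Then $T\le2J$.

The first and last steps use $(\delta,\theta)=(\lambda/8,\varepsilon/2)$. Let $\rho$ be the volume of their regions, and set $\eta=\rho/20$. All other steps use $(\delta,\theta)=(\lambda/(8J),\varepsilon J^{-b}/2)$, which gives volume $\rho K/k$. Every path made of these steps has length at most $\lambda$, so all regions lie in $Q$. Each step has length at least $\lambda/(16J)\ge k^{-1/2}$, so the paths are short.

At stage $g$, each node $i\in S_g$ is given an orthant. It receives the region (3.2), with $p=p_i$ and with $e$ the direction of the step into $i$, or $e=e_0$ if $g=0$. A node outside $D\cup S_0\cup\dots\cup S_g$ is *available*. It is *reached* if it is adjacent to a node of $S_g$ in whose region it lies, and the first such node is its parent. The stage succeeds if at least $n_{g+1}$ nodes are reached. In that case the first $n_{g+1}$ of them form $S_{g+1}$.

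A *plan* through stage $g$ consists of $D$, $S_0$, and the lists of orthant numbers for $S_0,\dots,S_g$, each in the order of the node indices. A plan does not name the nodes of $S_1,\dots,S_g$. Hence there are at most $\exp(C_d\bar n_g)$ plans, where $\bar n_g=\max(n_g,n_1)$.

Fix a plan and condition on its earlier stages, assumed successful. No pair consisting of a node of $S_g$ and an available node has been examined. An available node lying in $a$ regions has $a\le n_g\le2/q$, so it is reached with probability $1-(1-q)^a\ge qa/4$. These events are independent for different nodes. At most $6n/k$ nodes are unavailable. By (A1), each region therefore contains at least $n/2$ times its volume in available nodes. The expected number $\mu_g$ of reached nodes satisfies
$$\mu_0\ge\frac{\rho kt}8\ge\frac{\rho Kn_1}{16},\qquad \mu_g\ge\frac{\rho Kn_g}{8}\quad(0<g<T-1),\qquad \mu_{T-1}\ge\frac{\rho n}{8}.$$
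For large $K$ we obtain $\mu_g\ge2n_{g+1}$ and $\mu_g/8\ge(C_d+1)\bar n_g$. By Chernoff's bound, the stage fails with probability at most $\exp(-\mu_g/8)$. The probability that some plan fails at some stage is thus at most $\sum_g\exp(-\bar n_g)\le3\exp(-n_1)\to0$.

Finally, given $(w_i)$, choose at each node an orthant containing the projection of $w_i$ on $e^\perp$. These choices form one of the plans. We have $w_i\cdot\xi\ge0$ in (3.2), so the next direction $e'=(e+\xi)/\sqrt{1+\|\xi\|^2}$ satisfies
$$w_i\cdot(e'-e)\ge-\|w_i\|\theta^2/2 .$$
If $b=1/2$, the values $\theta^2$ add up to at most $\varepsilon^2$, and the paths are guided. ∎

**LEMMA 3.2.** *Suppose that $\|v\|\le1$ on a short path from $i$ to $j$, and that (2.3) holds on its edges with $\sigma\le1$. If the path is guided for $w=v+e_0/\varepsilon$, then*
$$(v_j-v_i)\cdot e_0\ge-4\varepsilon,\qquad (h_j-h_i)^2\le6\varepsilon.\tag{3.3}$$

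*Proof.* We have $\|w\|\le2/\varepsilon$ on the path, and $\sigma_{i_{g-1}i_g}\le2\ell_g^2$. Telescoping and the Cauchy–Schwarz inequality give
$$w_j\cdot e_T-w_i\cdot e_0=\sum_{g=0}^{T-1}w_{i_g}\cdot(e_{g+1}-e_g)+\sum_{g=1}^T\frac{s_{i_{g-1}i_g}}{\ell_g}\ge-\varepsilon+\frac{(h_j-h_i)^2}{\varepsilon}-2\varepsilon .$$
The left side equals
$$(v_j-v_i)\cdot e_0+v_j\cdot(e_T-e_0)-\frac{\|e_T-e_0\|^2}{2\varepsilon},$$
which is at most $(v_j-v_i)\cdot e_0+\varepsilon/2$. Both claims follow, the second because $\|v_j-v_i\|\le2$. ∎

### 3.2. Two deterministic lemmas

Let $\Omega=Q\times\{v:\|v\|\le1\}\times[0,1]$, with elements written $(p,v,h)$.

**LEMMA 3.3.** *For every $\zeta>0$ there is $\omega>0$ with the following property. Suppose that $\Gamma\subset\Omega$ satisfies:*

*(a) every point of $Q$ is within $\omega$ of the first component of an element of $\Gamma$;*

*(b) any two elements with $\|p-p'\|<r/2$ satisfy*
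$$(h-h')^2-\omega\le(p-p')\cdot(v-v')\le(h+h')^2+\omega;$$

*(c) there are points $a_l\in U_l$, $0\le l\le d$, such that for each $l$ and each unit vector $e$, some element has $\|p-a_l\|\le\omega$, $v\cdot e\ge-\omega$, and $h\le\omega$.*

*Then $\|v\|\le\zeta$ and $h\le\zeta$ throughout $\Gamma$.*

*Proof.* Otherwise take counterexamples with $\omega\to0$. Along a subsequence, their closures converge in the Hausdorff metric and their points $a_l$ converge. The limit $\Gamma$ satisfies (a)–(c) with $\omega=0$ and has an element with $(v,h)\ne0$.

Let $(p,v,h)\in\Gamma$ with $p$ interior to the simplex spanned by $a_0,\dots,a_d$. Let $e$ be the direction from $a_l$ to $p$, and divide that segment into pieces shorter than $r/2$. Choose the element given by (c) over $a_l$, and any elements over the division points. Divide the lower bounds in (b) by the lengths of the pieces and add them. By Cauchy–Schwarz, $v\cdot(p-a_l)\ge h^2$. A combination of the vectors $p-a_l$ with positive coefficients vanishes, and these vectors span $\mathbb R^d$. Hence $h=0$ and $v=0$.

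Now suppose that $(v,h)$ vanishes over an open ball, all of whose points are at distance less than $r/2$ from $p$. For an element over $p$, (b) gives $v\cdot(p-p')=h^2$ for every $p'$ in that ball. Again $v=0$ and $h=0$. Repeating this step covers $Q$, a contradiction. ∎

**LEMMA 3.4.** *There are a finite family $\mathcal B$ of closed balls in $(0,1)^d$ and a number $\zeta\in(0,1)$, depending only on $d$ and $r$, with the following properties. Each node $i$ can be assigned $d+1$ balls of $\mathcal B$ that lie within distance $r$ of $p_i$ and are not all met by any hyperplane. Suppose that $i$ has a neighbor $j_l$ with $\|v_{j_l}\|,h_{j_l}\le2\zeta$ in each of its balls, and that (2.3) holds on these edges with $\sigma\le\zeta$ and $k\ge1$. Then $\operatorname{err}_i\le1/2$.*

*Proof.* Suitable balls exist for a neighborhood of each point of $Q$, and compactness gives a finite family. Compactness also gives a uniform bound
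$$\|y\|\le C\max_l|(p_{j_l}-p_{j_0})\cdot y|\qquad(y\in\mathbb R^d).$$
By (2.3), $|(p_i-p_{j_l})\cdot v_i-h_i^2|\le C\zeta(1+h_i)$ for each $l$. Taking differences bounds $\|v_i\|$ by $C\zeta(1+h_i)$, and a bound of the same form for $h_i^2$ follows. Thus $\operatorname{err}_i\le C\zeta(2+\operatorname{err}_i)$, and it suffices to take $\zeta$ small. ∎

### 3.3. Exact and approximate recovery

We now combine the four lemmas.

**THEOREM 3.5.** *Assume (A1) and (A2). There are $c,C>0$ such that, if $k\ge CL^\beta$ and $\tau=n\exp(-ck^{1/\beta})$, then w.h.p. the following holds. For every $\sigma\ge0$ and every set $D_0$ of at most $\tau$ nodes, every $\sigma$-solution outside $D_0$ satisfies*
$$\operatorname{err}_i\le C\sigma\quad\text{for all but at most }2\tau\text{ nodes }i.$$

*Proof.* **Constants.** Take $\mathcal B$ and $\zeta$ from Lemma 3.4, and then $\omega$ from Lemma 3.3. Choose $\varepsilon$ small in terms of $\zeta$, $\omega$, and $r$, and smaller than the distance from $\partial Q$ to the sets $U_l$ and the balls of $\mathcal B$. Put $\lambda=\varepsilon$ and $b=1/2$.

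Partition $\Omega$ into $N$ cells of diameter at most $\varepsilon$. Choose $0<\eta'\le\eta/N$ so small that every ball of radius $\varepsilon$ centered in $Q$ contains at least $2N\eta'n$ nodes for large $n$. Now choose $K$ and then $J_0$. Put $c=K^{-1/\beta}$, $J=ck^{1/\beta}$, and $C=\max(KJ_0^\beta,1/\varepsilon)$. Then
$$J\ge J_0,\qquad \tau\le m\exp(-J_0).\tag{3.4}$$
If $J>2\log n$, thin the graph at random until $J=2\log n$. This preserves (3.4) and the property of being a $\sigma$-solution, and $2\tau<1$ both before and after. So we may assume (3.1).

**Events.** The following hold w.h.p.

(E1) The conclusion of Lemma 3.1 holds for every $e_0$ in a fixed finite $\varepsilon$-net of the unit sphere.

(E2) Any two disjoint sets of at least $\eta'n$ nodes are joined by an edge of $G^*$. The failure probability is at most $4^n\exp(-k\eta'^2n)$.

(E3) For every $B\in\mathcal B$ and every set $E$ of at most $4\tau$ nodes, fewer than $t$ of the nodes assigned to $B$ have no neighbor in $B\setminus E$. With $c_1=\min_B\operatorname{vol}(B)/2$, the failure probability is at most
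$$|\mathcal B|\exp(4J^2t+2Jt-c_1kt)\le|\mathcal B|\exp(-J^2t).$$

The rest of the proof is deterministic.

**Normalization.** Take a $\sigma$-solution outside $D_0$. Let $M$ be the $(\lfloor2\tau\rfloor+1)$th largest of the numbers $\operatorname{err}_i$, and suppose that $M>\sigma/\varepsilon$. Divide $v$, $h^2$, and $\sigma$ by $M$. Then (2.3) holds with $\sigma<\varepsilon$, and more than $2\tau$ nodes have $\operatorname{err}_i\ge1$.

The set $D=D_0\cup\{i:\operatorname{err}_i>1\}$ has at most $3\tau$ nodes. Place each node outside $D$ in the cell that contains $(p_i,v_i,h_i)$. Call a cell *heavy* if it receives at least $\eta'n$ nodes, and let $\Gamma$ be the union of the heavy cells.

Suppose that a cell receives $t$ nodes at distance at least $\varepsilon$ from $\partial Q$, and let $(p,v,h)$ be any point of that cell. We claim that for every unit vector $e$ there is $(p',v',h')\in\Gamma$ with
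$$\|p'-p\|\le2\varepsilon,\qquad (v'-v)\cdot e\ge-7\varepsilon,\qquad |h'-h|\le4\sqrt\varepsilon.\tag{3.5}$$
Apply (E1) to these $t$ nodes, with $\|e_0-e\|\le\varepsilon$ and $w_i=v_i+e_0/\varepsilon$. There are at least $\eta n\ge N\eta'n$ endpoints, so one of them lies in a heavy cell. Lemma 3.2 gives (3.5) for this endpoint.

**The heavy cells have small error.** We check the hypotheses of Lemma 3.3. Every ball of radius $\varepsilon$ centered in $Q$ contains at least $N\eta'n$ nodes outside $D$, which gives (a).

Consider two distinct heavy cells with points satisfying $\|p-p'\|<r/2$. By (E2), an edge of $G^*$ joins their nodes. Its length is at most $r/2+2\varepsilon\le r$, so it belongs to $G$. Thus (2.3) gives (b) with error $O(\varepsilon)$. Within one cell, (b) is immediate.

By (3.4), each $U_l$ contains at least $\gamma m-3\tau\ge N\tau$ anchors outside $D$. Some cell therefore receives at least $\lceil\tau\rceil\ge t$ of them. Let $a_l$ be the position of one of these anchors. Applying (3.5) to $(a_l,0,0)$ gives (c). Hence $\|v\|,h\le\zeta$ on $\Gamma$.

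**Almost all nodes have small error.** Consider the nodes outside $D$ that lie in the balls of $\mathcal B$. If a cell receives at least $t$ of them, then (3.5), with $e$ in the direction of $v$, shows that $\|v\|,h\le2\zeta$ on that cell. The other cells receive at most $N(t-1)\le N\tau/J\le\tau$ of these nodes. Let $E$ consist of those nodes together with $D$.

By (E3) and Lemma 3.4, we have $\operatorname{err}_i\le1/2$ for all but $|D_0|+|\mathcal B|(t-1)\le2\tau$ nodes. This contradicts the normalization. Therefore $M\le\sigma/\varepsilon$. ∎

For exact data the exceptional set is much smaller.

**COROLLARY 3.6.** *Assume (A1) and (A2). There are $c,C>0$ such that, if $k\ge CL^\beta$, then w.h.p. all but at most $n\exp(-ck)$ sensors are located. If also $k\ge C\log n$, then w.h.p. all sensors are located.*

*Proof.* Let $V$ be the set of sensors that are not located. The quantity $h_i^2=Y_{ii}-2p_i\cdot x_i+\|p_i\|^2$ is affine and nonnegative on the convex solution set. An average of solutions therefore has $h_i>0$ for all $i\in V$. Theorem 3.5 with $\sigma=0$ gives $|V|\le2\tau$.

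If $j$ is a located neighbor of $i$, then (2.3) reads $(p_i-p_j)\cdot v_i=h_i^2$. Hence a node with $d+1$ affinely independent located neighbors is located. So each node of $V$ has no neighbor outside $V$ in one of its assigned balls. The probability that some set of $u\le2\tau$ nodes has this property is at most
$$\big((\mathrm en/u)(d+1)\exp(-c_1k)\big)^u .$$
For $u\ge u_0=\max(1,n\exp(-c_1k/2))$, this is at most $\exp(-c_1ku/4)$. Since $ku_0\to\infty$, the sum over these $u$ tends to zero. Thus $|V|<u_0$ w.h.p. ∎

The form of this bound cannot be improved, since each sensor is isolated with probability at least $(1-k/n)^n$. When only a fixed accuracy is required, the paths need not be guided.

**THEOREM 3.7.** *Assume (A1) and (A2), and fix $\nu\in(0,1)$. There are $c_\nu,C_\nu>0$ such that, if $k\ge C_\nu L^d$, then w.h.p. every solution of (2.1) has $\operatorname{err}_i\le\nu$ for all but at most $2n\exp(-c_\nu k^{1/d})$ nodes.*

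*Proof.* Repeat the proof of Theorem 3.5 with $\sigma=0$, $D_0=\emptyset$, $b=0$, and $\lambda=\varepsilon\nu/4$, and with $d$ in place of $\beta$. Suppose that $M>\nu$. By (2.2), the map $p_i\mapsto(x_i,z_i)$ is 1-Lipschitz along edges. After normalization, $v$ and $h$ are therefore $(4/\nu)$-Lipschitz along edges. Each changes by at most $\varepsilon$ along a short path, so (3.3) holds for all short paths. Guided paths were used only to obtain (3.3), and we reach the same contradiction. ∎

## 4. Theoretical analyses below the thresholds

We now construct false solutions. Away from the anchors, a uniform contraction of the network is feasible. We join it to the true anchor positions along trees, after fixing a few sensors at their true positions to keep the trees apart. Only (A1) is needed. Deleting edges preserves solutions, so it suffices to treat $k=cL^\alpha$, where $\alpha\in\{d,\beta\}$.

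### 4.1. A forest around the anchors

Consider a step of length $\ell$ in direction $e'$ that follows a step in direction $e$. Give it the cost
$$\chi=\ell\quad\text{if }\alpha=d,\qquad \chi=\big(\ell^2+\ell\|e'-e\|^2\big)^{1/2}\quad\text{if }\alpha=\beta .$$
Fix $R>0$. A sequence $P$ of distinct nodes, with $|P|\ge0$ steps, is *cheap* if its steps after the first have total cost at most $R$. Consecutive subsequences of a cheap sequence are cheap. Put
$$W=\max_i\sum_{P\text{ cheap, starting at }i}(4q)^{|P|}.$$

**LEMMA 4.1.** *Assume (A1). If $k=cL^\alpha$ with $c$ small enough in terms of $d$ and $R$, then for large $n$ we have $W\le2(n/m)^{1/8}$ and $2mqW^2\le\frac1{10}\sqrt{m/n}$.*

*Proof.* A step of cost at most $u$ has length at most $u$. If $\alpha=\beta$, its component orthogonal to $e$ has norm at most $\ell\|e'-e\|\le u^{3/2}$. In both cases its endpoint lies in a convex set of volume $C_du^\alpha$. By (A1), for every starting node, every $e$, and every $\Lambda>0$,
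$$\sum_j4q\exp(-\Lambda\chi)\le4q\int_0^\infty\Lambda\exp(-\Lambda u)\,(C_dnu^\alpha+n^{1-\kappa})\,du\le C_d'k\Lambda^{-\alpha}+4kn^{-\kappa},$$
where the sum is over the endpoint $j$ of the step. For $\Lambda=(4C_d'k)^{1/\alpha}$ and large $n$, this is at most $1/2$.

The indicator that a sequence is cheap is at most $\exp(\Lambda R-\Lambda\sum\chi)$. Summing one step at a time gives $W\le1+8k\exp(\Lambda R)$. For small $c$ we have $\Lambda R\le L/16$. Since $n/m=\exp(L-1)$, both claims follow after decreasing $c$. ∎

**LEMMA 4.2.** *Under the hypotheses of Lemma 4.1, with probability $1-O(n^{-1/2})$ there is a forest $\mathcal T\subset G$ with one root in each tree and the following properties.*

*(i) The set $F$ of roots contains the anchors, and $|F|<2m$.*

*(ii) Every path in $\mathcal T$ that starts at a root is cheap. Extending such a path by an edge to a node outside $\mathcal T$ gives a path that is not cheap.*

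*(iii) Every edge of $G$ between nodes of $\mathcal T$ belongs to $\mathcal T$ or has both ends in $F$.*

*Proof.* Start with $F$ equal to the anchor set. Grow a maximal forest rooted at $F$ whose root paths are cheap. It satisfies (ii). If an edge violates (iii), call its union with the root paths of its two ends an *ear*. Add the nodes of the ear to $F$ and start again. Each ear has at least one new node, and it has one more edge than it has new nodes. Every edge of an ear contains a new node, so different ears have disjoint edge sets. It remains to bound the probability that $|F|$ reaches $2m$.

Fix the two roots of an ear, which may coincide. The ear is determined by its first root path $P$ and by the part $P'$ of its second root path that is not shared with $P$. Both are cheap, and there are at most $|P|+1\le2^{|P|}$ choices for the start of $P'$. Summing over all possible ears with these roots,
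$$\sum 2^{\#\text{new nodes}}\,q^{\#\text{edges}}\le qW^2.\tag{4.1}$$

Suppose that $|F|$ first reaches $2m$ or more with ear number $g+1$. Number the anchors $1,\dots,m$, and reorder the first $g$ ears as follows. Among the unlisted ears whose roots are already numbered, list one whose larger root number is least. Give the next numbers to its new nodes, in order along $P$ and then $P'$. An eligible ear always exists, namely the earliest unlisted one in the original order.

All numbers used are below $2m$. The larger root numbers form a nondecreasing sequence, because an ear that becomes eligible has a newly numbered root. Including the last ear, there are at most $\binom{2m+g-1}{g}(2m)^{g+2}$ choices of root numbers.

The $g+1$ ears have at least $m$ new nodes in total. Apply (4.1) to one ear at a time, and write $x=2mqW^2$. The probability in question is at most
$$2^{-m}\sum_{g\ge0}\binom{2m+g-1}{g}(2m)^{g+2}(qW^2)^{g+1}=\frac{2mx}{2^m(1-x)^{2m}}.$$
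By Lemma 4.1, this is at most $m^{3/2}(0.62)^mn^{-1/2}=O(n^{-1/2})$. ∎

### 4.2. Failure of exact and approximate recovery

**THEOREM 4.3.** *Assume (A1). There is $c>0$ such that, if $k\le cL^\beta$, then with probability $1-O(n^{-1/2})$ fewer than $m$ sensors satisfy $x_i=p_i$ in all solutions of (2.1). Moreover, some solution has fewer than $m$ sensors with zero individual trace.*

*Proof.* Put $\Delta=\sqrt d$ and $H=3\Delta$. Take the forest of Lemma 4.2 with $\alpha=\beta$ and $R=9\Delta+(2+4\Delta)\sqrt{2\Delta}$. Fix $o\in Q$. We first construct a solution $(v,h)$ of (2.3) with $\sigma=0$.

On $F$ put $v=0$ and $h=0$. Outside $\mathcal T$ put $v_j=p_j-o$ and $h_j=H$. A nonroot node $j\in\mathcal T$ is reached from its parent $i$ by a step of length $\ell$ and direction $e_j$. For this node put
$$v_j=p_j-o+y_je_j,$$
where $y_j\in[0,2\Delta]$ and $h_j\in(0,H]$ are defined recursively.

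If $i$ is a root, put $y_j=2\Delta$ and $h_j^2=s_{ij}$. Here $s_{ij}=\ell((p_j-o)\cdot e_j+2\Delta)$ lies in $(0,3\Delta^2]$.

If $i$ is not a root, write $\varphi=\|e_j-e_i\|^2\le4$. Then
$$s_{ij}=\ell\,(\ell+y_j-y_i+y_i\varphi/2).$$
Both rules below have $y_j\le y_i$, so $s_{ij}\le5\Delta^2<H^2$.

*Rule 1.* If $h_i<H$, keep $y_j=y_i=2\Delta$, so that $s_{ij}\ge\chi^2$. Put
$$h_j=\min\big\{H,\ \max\big(h_i+\tfrac12\sqrt{s_{ij}},\ \sqrt{s_{ij}}\big)\big\}.$$
Since $h_i>0$, we have $0\le h_j-h_i<\sqrt{s_{ij}}<h_i+h_j$.

*Rule 2.* If $h_i=H$, put $h_j=H$ and $\sqrt{y_j}=\max\{0,\sqrt{y_i}-\chi/(2+4\Delta)\}$. We have
$$2\chi\sqrt{y_i}=2\sqrt{\ell\cdot y_i(\ell+\varphi)}\le\ell+y_i(\ell+\varphi)\le(1+2\Delta)(\ell+y_i\varphi).$$
Therefore $y_i-y_j\le(\ell+y_i\varphi)/2$, and $s_{ij}\ge\ell^2/2>0$.

Under either rule,
$$(h_i-h_j)^2<s_{ij}<(h_i+h_j)^2.\tag{4.2}$$

A step costs at most $3\Delta$, and Rule 1 raises $h$ by at least $\chi/2$ unless it reaches $H$. The steps under Rule 1 along a root path thus cost at most $2H+3\Delta=9\Delta$. Rule 2 brings $y$ to zero once a further cost $(2+4\Delta)\sqrt{2\Delta}$ has accumulated. Hence the rules give $(y,h)=(0,H)$ at the end of any path that is not cheap.

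By Lemma 4.2(ii), applying the rules to an edge that leaves $\mathcal T$ therefore reproduces the values already assigned outside $\mathcal T$. No such edge starts in $F$, because one-step paths are cheap. So these edges satisfy (4.2). Edges with both ends outside $\mathcal T$ have $s_{ij}=d_{ij}^2$ and also satisfy (4.2). By Lemma 4.2(iii), it follows that every edge avoiding $F$ satisfies (4.2), and every edge from $i\in F$ to $j\notin F$ has $s_{ij}=h_j^2$.

For small $\varepsilon>0$ put
$$x_i=p_i-\varepsilon v_i/2,\qquad z_i^2=\varepsilon h_i^2-\varepsilon^2\|v_i\|^2/4.$$
Then $d_{ij}^2-\|x_i-x_j\|^2=\varepsilon s_{ij}-\varepsilon^2\|v_i-v_j\|^2/4$. On edges meeting $F$, (2.2) holds with equality. On the other edges it follows from (4.2) when $\varepsilon$ is small enough. This is a solution of (2.1) with $z_j>0$ for all $j\notin F$. For any given $j\notin F$, the point $o$ can be chosen so that $v_j\ne0$, and then $x_j\ne p_j$. Finally, $F$ contains fewer than $m$ sensors. ∎

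By Theorem 3.7, these false solutions must be close to the truth at most nodes when $k$ is much larger than $L^d$. Below that scale they need not be.

**THEOREM 4.4.** *Assume (A1). There is $c>0$ such that, if $k\le cL^d$, then with probability at least $1-(m/n)^{1/8}-O(n^{-1/2})$ the following holds. For every $o\in Q$, some solution of (2.1) has $x_i=o$ for all but at most $4n(m/n)^{1/4}$ nodes.*

*Proof.* Take the forest with $\alpha=d$ and $R=2\Delta$. For a root $f$, consider the curve that moves at unit speed from $(p_f,0)$ to $(p_f,\Delta)$, then to $(o,\Delta)$, and then stops. If the path from $f$ to $j$ in $\mathcal T$ has length $u$, let $(x_j,z_j)$ be the point of this curve at time $u$. Outside $\mathcal T$ put $(x_j,z_j)=(o,\Delta)$.

By Lemma 4.2, no edge is lengthened, which is the left inequality in (2.2). Every edge not contained in $F$ has an end with $z\ge d_{ij}$, which gives the right inequality. Edges contained in $F$ satisfy (2.2) with equality.

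It remains to count the nodes of $\mathcal T$. Trees with at most $\sqrt{n/m}$ nodes contribute at most $2\sqrt{mn}$. Root paths have length at most $3\Delta$, so a node in a larger tree has more than $\sqrt{n/m}$ nodes within path length $6\Delta$. By Lemma 4.1 with $R=6\Delta$, the expected number of nodes within that path length of a given node is at most $2(n/m)^{1/8}$. By Markov's inequality, the expected number of nodes in larger trees is at most $2n(m/n)^{3/8}$. Their number exceeds $2n(m/n)^{1/4}$ with probability at most $(m/n)^{1/8}$. ∎

## 5. Consequences and comparison to other approaches

The simulations in [12] use a limit on the degree, an $\ell_1$ objective for noisy data, and a radio range that decreases with $n$. We treat these three features in turn.

### 5.1. Degree limits and noisy data

Assume the hypotheses of Theorem 3.5, and let $u=\lfloor\tau\rfloor+1$. Any $u$ nodes of degree above $16k$ meet at least $8ku$ edges. For a given set this has probability at most $\exp(-8ku)$, and there are at most $(\mathrm en/u)^u\le\exp(ku)$ sets. Since $ku\to\infty$, w.h.p. at most $\tau$ nodes have degree above $16k$. Taking them as $D_0$ shows that the error bound of Theorem 3.5 survives any rule that enforces the limit $16k$ by discarding edges at these nodes.

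Next, suppose that the measured squared distances have total absolute error $\Xi>0$. Minimize the sum of the absolute residuals subject to the cone constraints, as in [12]. The squared distances fitted by a minimizer differ from the true ones by at most $2\Xi$ in total. At most $\tau$ edges are therefore off by more than $2\Xi/\tau$. Put one end of each in $D_0$. Theorem 3.5 gives
$$\operatorname{err}_i\le2Ck\exp(ck^{1/\beta})\,\Xi/n$$
for all but $2\tau$ nodes. For fixed $k$, this is a constant multiple of the noise per node.

### 5.2. A shrinking radio range

**COROLLARY 5.1.** *Let the nodes be independent and uniform in $Q$, with the first $m$ as anchors. Let $r=r(n)\le1$ satisfy $mr^d\to\infty$ and $nr^d/\log n\to\infty$. Measure each pair within range independently with probability $k/(nr^d)\le1$. There are $c,C>0$, depending only on $d$, such that if $k\ge CL^\beta$, then w.h.p. all but at most $n\exp(-ck)$ sensors are located.*

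*Proof.* Divide $Q$ into equal cubes with side of order $r$, so small that nodes in the same or adjacent cubes are within range. W.h.p. every cube contains $\Theta(nr^d)$ nodes. After rescaling, the first cube satisfies (A1) and (A2) w.h.p. Its degree parameter is $\Theta(k)$, and its anchor fraction is $(1+o(1))m/n$. By Corollary 3.6, its internal edges locate all but a fraction $\exp(-c'k)$ of its nodes.

Visit the other cubes along a spanning tree of their adjacency graph. At each cube, expose only the edges to its parent. A node with $d+1$ located neighbors is located, since the nodes are almost surely in general position. If half of the parent cube has been located, each node of the new cube fails this test independently with probability at most $\pi=\exp(-c''k)$.

By Chernoff's bound and $nr^d/\log n\to\infty$, w.h.p. at least half of every cube is located. Up to the first cube where this fails, the total number of failed tests is dominated by a binomial variable with parameters $n$ and $\pi$. By Chebyshev's inequality, this variable is at most $n\sqrt\pi$ w.h.p. ∎

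### 5.3. Comparison with trilateration and stronger relaxations

Take $r\ge\sqrt d$, so that $G=G^*$. Trilateration from the anchors repeatedly places a node that has $d+1$ placed neighbors. This is bootstrap percolation. For $m\to\infty$ and $m=o(n)$, its threshold degree is of order $(n/m)^{d/(d+1)}$, and below the threshold it reaches at most $2m$ nodes w.h.p. [5, Theorem 3.4]. With $d=2$ and $m=\sqrt n$, for example, trilateration needs degree of order $n^{1/3}$, whereas ESDP needs $\log^{5/2}n$. In this regime the success of ESDP cannot be attributed to trilateration.

With three fixed noncollinear interior anchors in the plane, Corollary 3.6 and Theorem 4.3 show that ESDP locates every sensor from $\Theta(n\log^{5/2}n)$ random distances, and that this order is necessary. Every method needs order $n\log n$ such distances to avoid isolated sensors. Replacing the large cone by cones of order four therefore costs at most a factor of order $\log^{3/2}n$ in measurements.

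Corollary 3.6 also applies to the node-based relaxation of [12] and to the full SDP, because their solutions restrict to solutions of (2.1).

## 6. Future directions

Our constants are not optimized, and the theorems make no claim about the particular limit of seven edges used in [12]. It would be useful to know whether the threshold for $k/L^\beta$ converges as $L\to\infty$, and how its limit depends on the anchors.

The matching lower bounds are proved for a fixed radio range. For a shrinking range, Corollary 5.1 gives only a sufficient condition, and a smaller power of $L$ may suffice there.

We have also not determined the threshold of the node-based relaxation. Its cones interact along short cycles, which are rare in a sparse random network. This suggests, but does not prove, that it has the same exponent as ESDP.
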